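\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theor}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}

\begin{document}

\begin{center}
\LARGE{Equal-volume rectangular partitions and the variance of universal kernel estimators in high dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Universal kernel estimators weight each observation by the volume of a cell containing its design point. Random fluctuations of these volumes inflate the variance. We show that, in every sufficiently high fixed dimension, the inflation can be removed with axis-parallel boxes as cells. This rests on a geometric theorem. There is an absolute constant $d_0$ such that, for all $d\ge d_0$ and all $n$, with probability at least $1-2^{-\lfloor d/d_0\rfloor}$, the $d$-dimensional cube can be cut into $n$ boxes of exactly equal volume, each containing one of $n$ independent uniform points. The resulting local linear estimator is uniformly consistent, with a suitable bandwidth, for every dense design. If $d\ge d_0$ and the design is i.i.d.\ with a positive continuous density, then at interior points it has the same asymptotic conditional bias and variance as the classical local linear estimator. The constant $d_0$ given by the proof is very large. The geometric theorem fails for $d=1$, and the intermediate dimensions are left open.

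\medskip
\textbf{Keywords:} nonparametric regression; universal local linear estimator; variance inflation; Riemann sum; fair allocation; random tiling; multiscale analysis.

\medskip
\textbf{2020 Mathematics subject classification:} 62G08, 60D05, 60K35
\end{abstract}

\section{Introduction}

We study the regression model
\begin{equation}\label{model}
X_i=f(z_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $f$ is an unknown continuous function on $[0,1]^d$, the design points $z_i$ are observed, and the errors $\varepsilon_i$ are centered.

For $d=1$, Linke, Borisov, Ruzankin, Kutsenko, Yarovaya and Shalnova \cite{L22} inserted the spacings of the design as extra weights into the local linear least-squares criterion; the local constant version appeared in \cite{B21}. The sums defining the estimator then become Riemann sums. As a result, the estimator is \emph{universal}: it is uniformly consistent whenever the design fills the domain densely, whatever the dependence between its points. For $d>1$, the spacings are replaced by the volumes of the cells of a partition with one design point per cell, for example Voronoi cells or boxes produced by successive median cuts \cite{L23,L24}.

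These weights have a cost for an i.i.d.\ design. By Proposition~1 and Remark~13 of \cite{L22}, the spacings multiply the asymptotic variance of the local constant estimator by $2$, while the Voronoi partition multiplies it by $3/2$. The same factors are known for the Gasser--M\"uller estimator \cite{CM,Fan}. Remark~13 thus raises the question of how far the choice of a partition can lower the variance. We consider this question for partitions into axis-parallel boxes, that is, for Riemann sums in their classical form. For a uniform design, the factor $1$ requires cells of asymptotically equal volume.

Earlier work on equal cells falls into two groups. In the first, the shape of a cell can vary continuously. A convex polygon can be divided into convex pieces of equal area with one prescribed point in each \cite{CAY}; see \cite{Sob} for related partitions of measures in ${\mathbb R}^d$. Cells of equal volume and more complicated shape are assigned to Poisson points in \cite{HHP,CPPR}. These methods do not apply to boxes obtained by successive cuts, since only finitely many such partitions have equal volumes.

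The second group concerns random tilings from a finite stock of tiles. The closest result known to us is that of Angel, Holroyd, Kozma, W\"astlund and Winkler \cite{AHKWW}. If the dyadic rectangles of a given small area are available independently with probability close to $1$, then the square can be tiled by available rectangles with high probability. In our problem, a box of volume $1/n$ is available when it contains exactly one point. This has probability about $1/e$, and overlapping boxes are dependent.

Our purpose is to prove that exactly equal boxes nevertheless exist once the dimension exceeds an absolute constant, however large the sample. From this we construct universal estimators on boxes with variance factor $1$. We know of no earlier result of either kind for boxes in a fixed dimension.

Section~2 states the geometric theorem, and Section~3 applies it to regression. Other partitions are discussed in Section~4, and Section~5 sums up. All proofs are in Section~6.

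\section{Main results}

Put $\Theta=(0,1]^d$. A \emph{box} is a product of intervals $(a_k,b_k]$, and $|B|$ is its volume. A \emph{cut} divides a box into two by a hyperplane orthogonal to a coordinate axis. A \emph{tree partition} of a box is obtained by cutting it and then repeatedly cutting the resulting pieces. A set of $m\ge1$ points in a box $B$ is \emph{stratifiable} if some tree partition of $B$ consists of $m$ boxes of volume $|B|/m$, each containing one of the points. When the points are understood, we also call $B$ stratifiable.

\begin{theor}\label{t1}
There is an absolute constant $d_0$ with the following property. For all $d\ge d_0$ and $n\ge1$, if $z_1,\ldots,z_n$ are independent and uniformly distributed on $\Theta$, then
$$
\PP\big(\{z_1,\ldots,z_n\}\mbox{ is stratifiable in }\Theta\big)\ge1-2^{-\lfloor d/d_0\rfloor}.
$$
\end{theor}

\begin{rem}
For $n=2$ the probability of failure is exactly $2^{-d}$. So, for a bound that is uniform in $n$, exponential dependence on $d$ is best possible. For $d=1$ the probability of success is $n!/n^n\to0$, so some restriction on the dimension is necessary.
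\end{rem}

\begin{rem}
A tree partition with equal volumes is determined by a binary tree and the directions of its cuts. Hence there are at most $(4d)^n$ such partitions, and each fits the sample with probability $n!/n^n$. There is no deterministic version of Theorem~\ref{t1}: in any dimension, $n\ge2$ points of $(0,1/n]^d$ are not stratifiable in $\Theta$.
\end{rem}

\begin{rem}
Here is the plan of the proof. Call a cut \emph{fair} if it divides the volume and the number of points in the same ratio. We must isolate all points by fair cuts. In high dimension a typical box has such cuts in many directions, but dead ends occur at a positive rate, so the cuts have to be chosen with a view to all smaller scales.

By choosing directions we steer the vector of logarithmic side lengths of the pieces. Boxes for which these vectors differ greatly have little overlap and are nearly independent. We arrange the dead ends in a hierarchy of sparse obstacles, in the spirit of G\'acs \cite{Gacs}. We then steer around them, in the spirit of the three-dimensional angel strategies of \cite{BL,Kutz}. This reduces a box with about $m$ points to boxes with at most about $m^{1/4}$ points, in many different ways. The sunflower lemma \cite{ER} shows that these ways are unlikely to fail together, which closes an induction on $m$.
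\end{rem}

\section{Estimating the regression function}

We use the multivariate forms of the assumptions of \cite{L22}. Distances in $\Theta$ are taken in the maximum norm.

$({\bf D})$ {\it Model {\rm(\ref{model})} holds with a possibly random, almost surely continuous $f$. The points $z_i\in\Theta$ are distinct. They may depend on each other, on $f$ and on $n$.}

$({\bf E})$ {\it Given the $\sigma$-field ${\cal F}_n$ generated by $f$ and the design, the errors are centered and uncorrelated, with variances at most $\sigma^2$.}

$({\bf K})$ {\it $K(u)=\prod_{k\le d}K_0(u^{(k)})$, where $K_0$ is an even Lipschitz probability density on ${\mathbb R}$ vanishing outside $[-1,1]$.}

Put $K_h(u)=h^{-d}K(u/h)$, $\kappa_2=\int u^2K_0(u)du$ and $\delta_n=\sup_{x\in\Theta}\min_i\|x-z_i\|$. A \emph{marked partition} is a design-dependent partition of $\Theta$ into measurable sets $P_1,\ldots,P_n$ with $z_i\in P_i$. Its \emph{mesh}, the largest diameter of a cell, is at least $\delta_n$. The universal local linear estimator $\widehat f_{n,h}(t)$ is the component $a$ of the minimizer of
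$$
\sum_{i=1}^n\big(X_i-a-b^{\top}(z_i-t)\big)^2K_h(z_i-t)\,|P_i|.
$$
We set it to zero if the minimizer is not unique.

We define a marked tree partition ${\cal P}_n^*$ as follows. Let $j_*$ be the largest $j$ such that every dyadic cube of side $2^{-j}$ contains a design point. Apply the following rule to each dyadic cube of side $2^{-j_*}$.
\begin{enumerate}
\item If the cube is stratifiable, divide it into boxes of equal volume with one point in each.
\item Otherwise, if each of its $2^d$ dyadic subcubes of half the side contains a point, apply the rule to these subcubes.
\item Otherwise, take any tree partition of the cube with one point in each box.
\end{enumerate}
The choices in steps 1 and 3 are made in a fixed measurable way. Some dyadic cube of side $2^{-j_*-1}$ is empty, so the mesh of ${\cal P}_n^*$ is at most $2^{-j_*}\le4\delta_n$.

The next statement is of the same type as the bounds in \cite{L22,L23,L24}. We include it to show that universality is retained. Let $\omega_f$ be the modulus of continuity of $f$.

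\begin{prop}\label{p1}
Let $(D)$, $(E)$ and $(K)$ hold, let $d\ge1$ and $0<h<1/2$, and use ${\cal P}_n^*$. There are $c_*,C_*>0$, depending only on $K$ and $d$, such that on the event $\delta_n\le c_*h$,
$$
\sup_{t\in[0,1]^d}|\widehat f_{n,h}(t)-f(t)|\le C_*\omega_f(h)+\zeta_n(h),\qquad
\EE\big(\zeta_n^2(h)\mid{\cal F}_n\big)\le C_*\sigma^2\frac{\delta_n^d}{h^{2d}}.
$$
In particular, if $\delta_n\stackrel{p}\to0$ and $h\to0$ slowly enough, the estimator is uniformly consistent.
\end{prop}

To compare variances we need one more condition.

$({\bf IID})$ {\it The design points are i.i.d.\ with a density $p$ that is continuous and strictly positive on $[0,1]^d$. The errors are i.i.d., centered and independent of the design, with variance $\sigma^2>0$. The function $f$ is nonrandom and twice continuously differentiable.}

Define the \emph{variance factor}
$$
V_n(t)=\frac{nh^dp(t)}{\sigma^2\|K\|_2^2}\,{\rm Var}\big(\widehat f_{n,h}(t)\mid{\cal F}_n\big).
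$$
For the classical local linear estimator, the corresponding ratio tends to $1$ \cite{RW}.

\begin{theor}\label{t2}
Let $(IID)$ and $(K)$ hold, let $t\in(0,1)^d$, and let $h\to0$ with $nh^d/\log n\to\infty$.

(a) For every $d\ge1$ and all marked partitions with mesh $o_p(h)$,
$$
\EE\big(\widehat f_{n,h}(t)\mid{\cal F}_n\big)-f(t)=\frac{\kappa_2h^2}{2}\sum_{k=1}^d\partial_k^2f(t)+o_p(h^2),\qquad V_n(t)\ge1+o_p(1).
$$

(b) The partitions ${\cal P}_n^*$ have mesh $o_p(h)$. If $d\ge d_0$, they attain the lower bound: $V_n(t)\stackrel{p}\to1$.
\end{theor}

The partition ${\cal P}_n^*$ does not depend on $p$, $t$, $h$ or $K$. The proof also gives the following statement, in which the exceptional event of Theorem~\ref{t1} no longer appears.

\begin{cor}\label{c1}
If $d\ge d_0$ and the design is i.i.d.\ uniform, then the cells of ${\cal P}_n^*$ satisfy
$$
\EE\,\frac1n\sum_{i=1}^n(n|P_i|-1)^2\to0 .
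$$
\end{cor}

\section{Comparison with some known partitions}

On the line, no choice of intervals gives the conclusion of Corollary~\ref{c1}. A crude bound suffices to see this.

\begin{prop}\label{p2}
If $d=1$ and the design is i.i.d.\ uniform, then all marked partitions into intervals satisfy $n^{-1}\sum_i(n|P_i|-1)^2\ge e^{-2}/2+o_p(1)$.
\end{prop}

\begin{rem}
The normalized volume of a Voronoi cell has a limit law that concentrates as $d\to\infty$ \cite{DGLW}. In each fixed dimension this law is nondegenerate, so some loss remains. For ${\cal P}_n^*$, the asymptotic loss is zero from a finite dimension on.
\end{rem}

\begin{rem}
The difficulty lies in requiring each weight to be the volume of a box that contains its own point. If marked partitions are abandoned, one can simply share the volume of a small cube equally among its points. Theorem~\ref{t1} says that, in high dimension, these shared weights usually are the weights of a rectangular Riemann sum.
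\end{rem}

\section{Conclusion}

In all dimensions above an absolute constant, a uniform sample of any size is likely to be exactly stratified by a tree partition. In these dimensions, the reduction of variance suggested in \cite{L22} can be carried to its lower limit $1$ with rectangular cells, and consistency for arbitrary dense designs is kept.

This is an existence result. Our value of $d_0$ is far too large for applications, and we have not tried to optimize it. We do not know the smallest dimension in which Corollary~\ref{c1} holds, beyond the fact that it exceeds $1$. Nor do we know whether the probability in Theorem~\ref{t1} tends to $1$ as $n\to\infty$ for some fixed $d$.

\section{Proofs}

We begin with Theorem~\ref{t1}. Absolute constants will be chosen in the order $R,q,\ell_0,A,g,m_0,d_2$. Put
$$
R=4\cdot11!\cdot25^{11},\qquad d_1=5Rg,\qquad d_0=d_1+d_2 .
$$
We work in dimension $d_0$. The first $d_1$ coordinates are split into $5R$ \emph{blocks} of size $g$, and the blocks are grouped into $R$ \emph{teams} of five. The last $d_2$ coordinates form the \emph{reserve}. They are cut only at the very last stage, so the boxes considered below have side $(0,1]$ in every reserve coordinate. All thresholds for ``large mass'' are independent of $n$ and $d_2$.

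Let $\Pi$ be a Poisson process on $\Theta$ with mean measure $\mu(B)=n|B|$, and put $\widetilde\Pi=\Pi-\mu$. We call $\mu(B)$ the \emph{mass} of $B$. The \emph{shape} of $B$ is the vector $s(B)\in{\mathbb R}^{5R}$ such that $2^{-s_b(B)}$ is the product of the side lengths of $B$ in block $b$. Shapes are compared in the $\ell^1$-norm $\|\cdot\|_1$, and the \emph{distance} between two boxes means the distance between their shapes. Taking the smaller volume in each block gives
\begin{equation}\label{overlap}
\mu(B\cap B')\le 2^{-\|s(B)-s(B')\|_1/2}\sqrt{\mu(B)\mu(B')}.
\end{equation}

The boxes produced by our cuts are random, so we round them to a deterministic family. Put $t_0=\lceil10\log_2d_1\rceil$ and $\eta=2^{-t_0}$. For an interval $I$, take the largest $2^{-k}\le\eta|I|$ and round the endpoints of $I$ outwards to $2^{-k}{\mathbb Z}$. Rounding all sides of $B$ gives a box $\widehat B\supset B$. Note that $B'\subset B$ implies $\widehat{B'}\subset\widehat B$. Boxes of the form $\widehat B$ are called \emph{nodes}; $\Theta$ is one of them.

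A cut is \emph{central} if it meets the middle third of a side in one of the first $d_1$ coordinates. Whenever a central cut of $B$ produces $B'$, we call $\widehat{B'}$ a \emph{child} of $\widehat B$. \emph{Descendants} are defined by iteration, and a node is its own descendant. None of these notions involves the points.

\begin{lem}\label{l1}
Let $g$ be large.

(a) Passing to a child changes one side. It increases the corresponding coordinate of the shape by an amount in $[1/2,2]$.

(b) A node has at most $d_1^{45\ell}$ descendants within distance $\ell\ge1$.

(c) If a node $Q$ has large mass $m$, then there are at most $m$ nodes $Q'\subset Q$ of mass at least $m^{1/5}$. Each point lies in at most $C(\log m)^{d_1}$ of them, where $C$ depends only on $d_1$.
\end{lem}

{\it Proof}. Rounding multiplies a length by at most $1+2\eta$. So the changed side is multiplied by a number in $[0.3,0.7]$, which gives (a).

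The endpoints of a side of length $l$ of a node lie in a dyadic grid of step at least $\eta l/3$. Hence a node has at most $d_1(11/\eta)^2\le d_1^{22}$ children. By (a), only $2\ell$ generations lie within distance $\ell$, and (b) follows.

In (c), the length of each side of $Q'$ lies in one of $O(\log m)$ dyadic ranges. In each range, $O(\eta^{-2})$ possible sides contain a given number. This proves the second claim. Integrating it over $Q$ bounds the number of nodes by $C(\log m)^{d_1}m^{4/5}\le m$. \hfill$\square$

\medskip
For $i\le d_1$, let $B_i^-$ and $B_i^+$ be the first and last thirds of $B$ in coordinate $i$. For a finite configuration of points with counting measure $N$, put
$$
Z_i^\pm(B)=N(B_i^\pm)-N(B)/3,\qquad Z_i(B)=\min\{Z_i^-(B),Z_i^+(B)\}.
$$
If $Z_i(B)>0$, then $B$ has a fair central cut in coordinate $i$. Indeed, let $\varphi(x)$ be the number of points in the first fraction $x$ of $B$ in this coordinate, minus $xN(B)$. Then $\varphi(1/3)>0>\varphi(2/3)$. Since $\varphi$ is right-continuous and has only upward jumps, it vanishes in between.

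A node $Q$ is \emph{bad} if there are a box $B$ with $\widehat B=Q$ and a block such that $Z_i(B)\le0$ for all $i$ in that block. It is \emph{suspect} if the same holds with the condition $Z_i(B)\le\sqrt{\mu(Q)}$. Thus, if $\widehat B$ is not bad, then $B$ has a fair central cut in every block. For a fixed number of points, these and the later events are semialgebraic, and so they are measurable.

\begin{lem}\label{l2}
There are absolute constants $c>0$ and $\ell_0\ge10$ such that, for every large $g$, there is $k_0=k_0(g)$ with the following property. If nodes $Q_1,\ldots,Q_M$ have pairwise distances greater than $\ell_0$ and masses at least $\max\{k_0,M^4\}$, then
$$
\PP(Q_1,\ldots,Q_M\mbox{ are all suspect for }\Pi)\le e^{-cgM}.
$$
\end{lem}

{\it Proof}. By the bivariate central limit theorem, there is an absolute $q\in(0,1)$ such that $k$ independent uniform points in a box give $\PP(Z_i>5\sqrt k)\ge2q$ for all large $k$. Put $\lambda=4/q$, $\epsilon=(7\lambda^2)^{-4}$, $\mu_v=\mu(Q_v)$ and $\rho_{vw}=2^{-\|s(Q_v)-s(Q_w)\|_1/2}$. At most $(1+2x/\ell_0)^{5R}$ of the shapes lie in a ball of radius $x$. So we can fix $\ell_0$, independently of $g$, such that $\sum_{w\ne v}\rho_{vw}^{1/4}\le\epsilon$ for every $v$.

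We use two inequalities. The Poisson exponential formula gives
\begin{equation}\label{mgf}
\EE\exp\int\phi\,d\widetilde\Pi\le\exp\int\phi^2d\mu\qquad\mbox{if }|\phi|\le1 .
\end{equation}
Next, suppose that $\phi_v$ is supported on a subset of $Q_v$ of mass at most $\theta_v\mu_v$, and that $\int\phi_v^4d\mu\le a_v^4/\mu_v$. By H\"older's inequality and (\ref{overlap}),
$$
\int|\phi_v\phi_w|\,d\mu\le a_va_w\min\{\rho_{vw},\sqrt{\theta_v\theta_w}\}^{1/2}\le a_va_w\rho_{vw}^{1/4}(\theta_v\theta_w)^{1/8}.
$$
Hence, for every set $S$ of indices,
\begin{equation}\label{gram}
\int\Big(\sum_{v\in S}|\phi_v|\Big)^2d\mu\le2\sum_{v\in S}a_v^2\theta_v^{1/4}.
\end{equation}
In both applications below, $|\phi_v|\le\mu_v^{-1/4}\le1/M$ when $k_0$ is large, so (\ref{mgf}) applies to $\sum_v\phi_v$.

Number the nodes by nondecreasing mass and put $E_v=Q_v\cap\bigcup_{w<v}Q_w$. Then $\mu(E_v)\le\epsilon\mu_v$ by (\ref{overlap}). Let $\Pi_v$ coincide with $\Pi$ on $Q_v\setminus E_v$, and with a new independent Poisson process $\Pi_v'$ of mean measure $\mu$ on $E_v$. The $\Pi_v$ are independent Poisson processes on the sets $Q_v$. If $Q_v$ is suspect, then one of the following holds.
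\begin{enumerate}
\item[(i)] In some block, fewer than $qg$ coordinates satisfy $Z_i(Q_v;\Pi_v)>3\sqrt{\mu_v}$.
\item[(ii)] In some block, $\sum_{i,\pm}|Z_i^\pm(Q_v;\Pi)-Z_i^\pm(Q_v;\Pi_v)|\ge qg\sqrt{\mu_v}$.
\item[(iii)] For some $B$ with $\widehat B=Q_v$, some $i$ and some sign, $|Z_i^\pm(B;\Pi)-Z_i^\pm(Q_v;\Pi)|>\sqrt{\mu_v}$.
\end{enumerate}
Fix a set $S$ of indices. For each alternative, we bound the probability that it holds for all $v\in S$.

\emph{Alternative} (i). Given the number of points of $\Pi_v$, different coordinates are independent. By Hoeffding's inequality, (i) has probability at most
$$
5Re^{-2q^2g}+\PP\big(\Pi_v(Q_v)<\mu_v/2\big)\le e^{-q^2g}.
$$
Independence in $v$ gives the bound $e^{-q^2g|S|}$.

\emph{Alternative} (ii). For each $v\in S$, fix the block and the signs $\tau_{i,\pm}$ of the differences. There are at most $5R\,4^g$ choices for each $v$. Put
$$
\phi_v=\lambda\mu_v^{-1/2}{\bf 1}_{E_v}\sum_{i,\pm}\tau_{i,\pm}\big({\bf 1}_{(Q_v)_i^\pm}-1/3\big).
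$$
Under the uniform law on $Q_v$, the last sum consists of $g$ independent centered terms bounded by $1$. Its fourth moment is therefore at most $3g^2$, and (\ref{gram}) holds with $a_v^2=\sqrt3\lambda^2g$ and $\theta_v=\epsilon$. On the event considered,
$$
\sum_{v\in S}\Big(\int\phi_v\,d\widetilde\Pi-\int\phi_v\,d\widetilde\Pi_v'\Big)\ge4g|S|.
$$
By (\ref{mgf}) and (\ref{gram}), the exponential of the left side has mean at most $\exp(4\sqrt3\lambda^2\epsilon^{1/4}g|S|)\le e^{g|S|}$. So the probability is at most $(5R\,4^ge^{-3g})^{|S|}\le e^{-g|S|}$.

\emph{Alternative} (iii). We use chaining, in coordinates in which $Q_v$ is the unit cube. If (iii) holds, there are boxes $G,G'\subset Q_v$ whose sides have length at least $1/4$, whose corresponding endpoints differ by at most $2^{-t_0}$, and for which
\begin{equation}\label{osc}
\widetilde\Pi(G)-\widetilde\Pi(G')>\tfrac34\sqrt{\mu_v}.
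\end{equation}
A \emph{$t$-link} is an ordered pair of boxes in $Q_v$ with endpoints in $2^{-t}{\mathbb Z}$, corresponding endpoints differing by at most $3\cdot2^{-t}$. For $t\ge t_0$ there are at most $e^{2d_1t}$ such links. The symmetric difference of a link has mass at most $6d_12^{-t}\mu_v$.

Put $t_1=\lceil\log_2\mu_v\rceil$. Round $G$ outwards and $G'$ inwards to the grids of levels $t_0,\ldots,t_1$, obtaining $G_t$ and $G_t'$. Consecutive roundings form links, and so does $(G_{t_0},G'_{t_0})$. Moreover,
$$
\widetilde\Pi(G)-\widetilde\Pi(G')\le\widetilde\Pi(G_{t_1})-\widetilde\Pi(G'_{t_1})+4d_1 .
$$
Since $2\sum_{t\ge t_0}t^{-2}<1/2$, inequality (\ref{osc}) forces some $t$-link $(L,L')$ with $t_0\le t\le t_1$ to satisfy $\widetilde\Pi(L)-\widetilde\Pi(L')\ge t^{-2}\sqrt{\mu_v}$.

Fix such a level $t(v)$ and such a link for every $v\in S$, and put $\phi_v=4d_1t(v)^3\mu_v^{-1/2}({\bf 1}_L-{\bf 1}_{L'})$. Then $\int\phi_v\,d\widetilde\Pi\ge4d_1t(v)$. In (\ref{gram}) we may take $a_v=4d_1t(v)^3$ and $\theta_v=6d_12^{-t(v)}$. For large $g$, the choice of $t_0$ gives $2a_v^2\theta_v^{1/4}\le1$. By (\ref{mgf}) and a union bound, the probability is at most
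$$
\Big(\sum_{t\ge t_0}e^{2d_1t-4d_1t+1}\Big)^{|S|}\le e^{-g|S|}.
$$

If all the nodes are suspect, one alternative holds for at least $M/3$ indices. This has probability at most $3\cdot2^Me^{-q^2gM/3}\le e^{-q^2gM/4}$ for large $g$. \hfill$\square$

\medskip
We now introduce the hierarchy. Let $A$ be a large absolute integer, fixed in Lemma~\ref{l3}. For $j\ge0$ put
$$
A_j=2^jA,\qquad \ell_{j+1}=A_j^8\ell_j,\qquad M_0=1,\qquad M_{j+1}=A_j^{10}M_j .
$$
A \emph{$0$-obstacle} is a bad node. A node is a \emph{$(j+1)$-obstacle} if, among its descendants within distance $\ell_{j+1}$, there are $A_j^{10}$ $j$-obstacles at pairwise distances greater than $5\ell_j$. \emph{Weak obstacles} are defined in the same way, starting from suspect nodes. A node is \emph{$j$-clear} if, for every $i<j$, none of its descendants within distance $A_i^4\ell_i$ is an $i$-obstacle.

The next lemma is deterministic. It says that fair cuts can move the shapes of all pieces along a prescribed segment.

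\begin{lem}\label{l3}
Let $T$ be a team and let $\widehat B$ be $j$-clear. Let $I=\{s(\widehat B)+xu:0\le x\le\tau\}$, where $\|u\|_1=1$, $u$ vanishes outside $T$, and $u_b\ge(1-2^{-j})/5$ for all $b\in T$. Suppose that no $j$-obstacle descending from $\widehat B$ has its shape within distance $\ell_j$ of $I$. Then fair central cuts in the coordinates of $T$ divide $B$ into boxes $B'$ such that each $\widehat{B'}$ is $j$-clear and has its shape within $\ell_j$ of $s(\widehat B)+\tau u$.
\end{lem}

{\it Proof}. Let $j=0$. Increase $x$ from $0$ to $\tau$, keeping
$$
0\le s_b(\widehat B)+xu_b-s_b(\widehat{B'})\le2,\qquad b\in T,
$$
for every current piece $B'$. The shape of $\widehat{B'}$ is then within $10\le\ell_0$ of $I$, so this node is not bad. When one of the differences reaches $2$, make a fair central cut of $B'$ in that block. By Lemma~\ref{l1}(a), the inequalities are preserved and finitely many cuts are made.

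Assume the lemma for $j$, and consider its hypotheses for $j+1$. Write $H=A_j$ and measure distances in units of $\ell_j$, so that $\ell_{j+1}=H^8$. Mark points $y_0=s(\widehat B),y_1,\ldots$ along $I$ with step $H^8/3$. We advance from mark to mark, keeping the node of every piece $(j+1)$-clear and its shape within $6H^7$ of the current mark. At the last mark this gives the assertion, since $H^8/3+6H^7\le H^8$.

Consider a piece at the mark $y_k$, with node $Q$ and shape $s=s(Q)$. By hypothesis, $Q$ is not a $(j+1)$-obstacle. Among the $j$-obstacles descending from $Q$ within distance $H^8$, take a maximal family with pairwise distances greater than $5$. Let $O$ be the set of its shapes. Then $\#O<H^{10}$, and every one of these $j$-obstacles has its shape within $5$ of $O$. Since $Q$ is $(j+1)$-clear, $\|o-s\|_1>H^4$ for all $o\in O$.

Choose $y$ uniformly from the five-dimensional cube $y_{k+1}+[-H^7,H^7]^T$. Then $y-s=(H^8/3)u+e$, where $e$ vanishes outside $T$ and $\|e\|_1\le11H^7$. Thus $\|y-s\|_1\le H^8/2$, and the direction of $y-s$ differs from $u$ by at most $66/H$. If $A\ge660$, this is at most $2^{-j}/10$, so the direction is admissible at level $j$.

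Fix $o\in O$. The event $\|y-o\|_1\le H^4+6$ has probability $O(H^{-15})$. Suppose next that $\|s+\theta(y-s)-o\|_1\le6$ for some $\theta\in[0,1]$. Then $\theta\ge2(H^4-6)/H^8\ge H^{-4}$, so $y$ lies within $6H^4$ of the line through $s$ and $o$. Projecting onto the five coordinates in $T$, we see that this has probability $O((H^4/H^7)^4)=O(H^{-12})$. The implied constants are absolute, and $\#O<H^{10}$. So, for a large absolute $A$, some $y$ avoids both events for all $o\in O$. Fix this $y$.

No $j$-obstacle descending from $Q$ has its shape within $1$ of the segment $[s,y]$. Otherwise a point of $O$ would be within $6$ of this segment. By the induction hypothesis, our piece can be divided into pieces whose nodes $Q'$ are $j$-clear and have shapes within $1$ of $y$, hence within $6H^7$ of $y_{k+1}$. Finally, a $j$-obstacle descending from $Q'$ within distance $H^4$ would descend from $Q$ within distance $H^8$. It would give a point of $O$ within $H^4+6$ of $y$, which is impossible. So each $Q'$ is $(j+1)$-clear. \hfill$\square$

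\medskip
Let $J(m)$ be the least $j$ with $M_j\ge\log m$. We have $\log M_j\asymp j^2$, $\log(M_{j+1}/M_j)=O(j)$ and $\ell_j=\ell_0M_j^{4/5}$. Therefore
\begin{equation}\label{scales}
M_{J(m)}=(\log m)^{1+o(1)},\qquad \ell_{J(m)}=o(\log m)\qquad\mbox{as }m\to\infty .
\end{equation}
A node $Q$ is called \emph{clear} if it is $J(\mu(Q))$-clear.

\begin{lem}\label{l4}
One can fix $g$ so that the following holds for $\Pi$ and every node $Q$ of large mass $m$, with $J=J(m)$.

(a) With probability at least $1-m^{-11}$, no node $Q'\subset Q$ of mass at least $m^{1/5}$ is a weak $J$-obstacle.

(b) With probability at least $0.9$, there is no $j<J$ for which a descendant of $Q$ within distance $A_j^4\ell_j$ is a weak $j$-obstacle.
\end{lem}

{\it Proof}. Unfolding the definition, a weak $j$-obstacle has a \emph{witness}: a set of $M_j$ suspect descendants within distance $2\ell_j$ of it, at pairwise distances greater than $\ell_0$. By Lemma~\ref{l1}(b), a given node has at most $W_j$ possible witnesses, where
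$$
W_0=1,\qquad W_{j+1}=\big(d_1^{45\ell_{j+1}}W_j\big)^{A_j^{10}}.
$$
The series
$$
\Sigma=45\sum_{j\ge0}\frac{\ell_{j+1}}{M_j}=45\,\ell_0\sum_{j\ge0}A_j^8\prod_{i<j}A_i^{-2}
$$
converges and does not depend on $g$. Both $W_j$ and $d_1^{45\ell_{j+1}}$ are at most $d_1^{\Sigma M_j}$. Fix $g$ so large that Lemmas~\ref{l1} and \ref{l2} hold and $d_1^{2\Sigma}e^{-cg}\le e^{-12}$.

Let $j\le J$ and $\mu(Q')\ge m^{1/5}$. By (\ref{scales}), the nodes of a possible witness for $Q'$ have mass at least $m^{1/6}\ge\max\{k_0,M_j^4\}$. Lemma~\ref{l2} gives
$$
\PP(Q'\mbox{ is a weak $j$-obstacle})\le d_1^{-\Sigma M_j}e^{-12M_j}.
$$
Part (a) follows from Lemma~\ref{l1}(c) and $M_J\ge\log m$. The descendants in (b) are within distance $\ell_{j+1}\le\ell_J$ of $Q$, so their masses exceed $m^{1/5}$. By Lemma~\ref{l1}(b), the probability of failure in (b) is at most $\sum_je^{-12M_j}<0.1$. \hfill$\square$

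\medskip
For a node $Q$, let $F_Q$ be the set of configurations for which $Q$ is clear, but some box $B$ with $\widehat B=Q$ contains points and is not stratifiable. Here cuts in the reserve coordinates are allowed. Membership in $F_Q$ depends only on the points in $Q$. To close the induction, we allow one additional point in an arbitrary fixed position.

\begin{lem}\label{l5}
For every large $m_0$ and all $d_2$ large enough in terms of $m_0$, the following holds. For every node $Q$ and every nonrandom set $\xi\subset\Theta$ with at most one point,
$$
\PP(\Pi\cup\xi\in F_Q)\le\mu(Q)^{-10}.
$$
\end{lem}

{\it Proof}. Put $m=\mu(Q)$, and first let $m\le m_0$. A box with $k$ points is stratifiable if some reserve coordinate places one of them in each interval $((i-1)/k,i/k]$. A given reserve coordinate does so with probability $k!/k^k\ge e^{-k}$, even if one of the points is fixed. We take a union bound over all subsets of the points in $Q$. With $\nu$ a Poisson variable of mean $m_0$, this gives
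$$
\PP(\Pi\cup\xi\in F_Q)\le\EE\min\big\{1,\,2^{\nu+1}(1-e^{-\nu-1})^{d_2}\big\}\le m_0^{-10}
$$
for large $d_2$, by dominated convergence.

Now let $m>m_0$. By induction over the ranges $m\le m_0^{4^k}$, we may assume the assertion for all nodes of mass at most $m^{1/4}$. A \emph{candidate} of team $r$ is a node $Q'\subset Q$ with mass in $[m^{1/5},m^{1/4}]$ whose sides outside team $r$ are those of $Q$. There are at most $m$ candidates in all. Different teams use different coordinates, so for $k$ candidates of distinct teams,
\begin{equation}\label{transv}
\mu(Q_1\cap\dots\cap Q_k)\le m^{1-3k/4}.
\end{equation}
We exclude three events.

The event ${\cal E}_1$ is the failure of the conclusion of Lemma~\ref{l4}(a). Its probability is at most $m^{-11}$.

Given one candidate from each team, let $\deg y$ be the number of them containing $y$. Let $Y$ be the sum of $\deg y$ over all $y\in\Pi$ with $\deg y\ge2$. The event ${\cal E}_2$ is that $Y\ge5R$ for some choice of candidates. For a fixed choice, (\ref{transv}) gives
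$$
\EE m^{Y/4}\le\exp\Big(\sum_{k\ge2}\binom Rk m^{1-k/2}\Big)\le\exp(2^R).
$$
Hence $\PP({\cal E}_2)\le\exp(2^R)m^{R-5R/4}\le m^{-11}$.

The event ${\cal E}_3$ is that some $26$ candidates of distinct teams have two points of $\Pi\cup\xi$ in common. Either both points belong to $\Pi$, or all these candidates contain the point of $\xi$. By (\ref{transv}) and Lemma~\ref{l1}(c),
$$
\PP({\cal E}_3)\le m^{26}m^{-37}+\big(C(\log m)^{d_1}\big)^{26}m^{-37/2}\le2m^{-11}.
$$

Suppose that $\Pi\cup\xi\in F_Q$ and that none of these events occurs. Let $B$ be the box from the definition of $F_Q$. A node of mass at least $1$ that is bad for $\Pi\cup\xi$ is suspect for $\Pi$. So $\Pi\cup\xi$ has no $J(m)$-obstacle of mass at least $m^{1/5}$ in $Q$. For each team $r$, apply Lemma~\ref{l3} to $\Pi\cup\xi$ with $j=J(m)$, $u_b=1/5$ and $\tau=\frac79\log_2m$. By (\ref{scales}), its hypothesis holds, and the nodes of the resulting pieces have mass $m^{2/9+o(1)}$. Thus they are candidates of team $r$. They are clear because $J(\cdot)$ is nondecreasing.

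All cuts were fair, so all pieces have the same number of points per unit volume as $B$. If every piece were stratifiable, then $B$ would be too. Therefore each team $r$ has a candidate $Q_r$ with $\Pi\cup\xi\in F_{Q_r}$.

Let $S_r$ consist of those points of $\Pi\cup\xi$ in $Q_r$ that belong to $\xi$ or to another $Q_{r'}$. Since $Y<5R$, at least $R/2$ of these sets have at most $10$ elements. Pad each of them to size $11$ with dummy elements of its own. The Erd\H os--Rado lemma \cite{ER} states that among more than $k!(l-1)^k$ distinct sets of size $k$ there are $l$ sets whose pairwise intersections all coincide. By the choice of $R$, we obtain $26$ such sets. Their common intersection has at most one point, since ${\cal E}_3$ does not occur. If the point of $\xi$ lies in exactly one of the $26$ corresponding candidates, discard that candidate; otherwise discard any one.

We are left with $25$ candidates $Q_r$ of distinct teams. Let $U$ be the union of their pairwise intersections. For each of them,
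\begin{equation}\label{petals}
\Pi\cup\xi\in F_{Q_r},\quad\mbox{and}\quad \xi_r:=\big((\Pi\cap U)\cup\xi\big)\cap Q_r\ \mbox{ has at most one point.}
\end{equation}

It remains to bound the probability of (\ref{petals}) for $25$ fixed candidates. Condition on $\Pi\cap U$. The sets $Q_r\setminus U$ are disjoint, so the events $\Pi\cup\xi\in F_{Q_r}$ become independent. Let $\Pi'$ be an independent copy of $\Pi$. If $\xi_r$ has at most one point, then the conditional probability of the $r$th event is
$$
\PP\big(\Pi'\cup\xi_r\in F_{Q_r}\mid\Pi'(U)=0\big)\le e^{\mu(U)}\mu(Q_r)^{-10}\le2m^{-2},
$$
where $\xi_r$ is held fixed. Here we used the induction hypothesis and (\ref{transv}). Summing over the choices of candidates, we get
$$
\PP(\Pi\cup\xi\in F_Q)\le4m^{-11}+m^{25}(2m^{-2})^{25}\le m^{-10}.
$$
The size of $m_0$ needed in this step does not depend on $d_2$. \hfill$\square$

\medskip
{\it Proof of Theorem~\ref{t1}}. First let $d=d_0$ and $n>m_0$. Realize $\Pi$ as $\{z_1,\ldots,z_\nu\}$, where $z_1,z_2,\ldots$ are independent uniform points and $\nu$ is an independent Poisson variable of mean $n$. The sample ${\cal Z}=\{z_1,\ldots,z_n\}$ differs from $\Pi$ by $|\nu-n|=O_p(\sqrt n)$ independent uniform points.

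For $k$ independent uniform points in a cube of fixed dimension, the largest deviation of the number of points in a box from its mean is $O_p(\sqrt k)$ \cite{Kiefer}. We apply this in the first $d_1$ coordinates. It shows that the values of $Z_i^\pm(B)$ for ${\cal Z}$ and $\Pi$ differ by $O_p(n^{1/4})$, uniformly in $B$ and $i$. By (\ref{scales}), whether $\Theta$ is clear depends only on nodes of mass $n^{1-o(1)}$. With probability tending to one, each of these nodes that is bad for ${\cal Z}$ is suspect for $\Pi$. So, by Lemma~\ref{l4}(b), $\Theta$ is clear for ${\cal Z}$ with probability at least $0.8$ when $m_0$ is large.

On the other hand, Lemma~\ref{l5} gives
$$
\PP({\cal Z}\in F_\Theta)\le n^{-10}/\PP(\nu=n)\le0.1 .
$$
Hence ${\cal Z}$ is stratifiable with probability at least $0.7$. For $n\le m_0$, the reserve coordinates alone make the probability of failure at most $(1-e^{-m_0})^{d_2}$, which is at most $1/2$ for large $d_2$. This fixes $d_2$ and $d_0$.

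For general $d$, take $\lfloor d/d_0\rfloor$ disjoint sets of $d_0$ coordinates. The corresponding projections of the sample are independent. If one of them is stratifiable, then so is the sample. \hfill$\square$

\medskip
{\it Proof of Proposition~\ref{p1}}. Consider any marked partition with mesh $\gamma\le h$. Put $u_i=(z_i-t)/h$, $v(u)=(1,u^\top)^\top$ and
$$
\Gamma_n(t)=h^{-d}\sum_iK(u_i)v(u_i)v(u_i)^\top|P_i|,\qquad
\Gamma(t)=\int_{t+hu\in\Theta}K(u)v(u)v(u)^\top du .
$$
The integrand is Lipschitz with compact support, so $\Gamma_n(t)-\Gamma(t)=O(\gamma/h)$ uniformly in $t$. Up to a null set, the domain of integration contains an orthant of $[-1,1]^d$. Hence $\Gamma_n(t)^{-1}$ is uniformly bounded when $\gamma/h$ is small. In that case $\widehat f_{n,h}(t)=\sum_iw_i(t)X_i$, where
\begin{equation}\label{weights}
w_i(t)=e_1^\top\Gamma_n(t)^{-1}v(u_i)\,h^{-d}K(u_i)|P_i|,\qquad \sum_iw_i=1,\qquad\sum_iw_iu_i=0,
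\end{equation}
and $\sum_i|w_i|$ is bounded. This gives the term $C_*\omega_f(h)$.

The noise term is a combination, with bounded coefficients, of the sums $h^{-d}\sum_iG(u_i)|P_i|\varepsilon_i$, where $G$ is a component of $Kv$. Each $G$ is a product of compactly supported Lipschitz functions of one variable. Thus $G(u)=\int e^{{\rm i}\omega^\top u}\psi(\omega)d\omega$ with an integrable $\psi$, and
$$
\sup_t\Big|\sum_iG(u_i)|P_i|\varepsilon_i\Big|\le\int|\psi(\omega)|\,\Big|\sum_ie^{{\rm i}\omega^\top z_i/h}|P_i|\varepsilon_i\Big|\,d\omega .
$$
By $(E)$ and Minkowski's inequality, the conditional second moment of the right side is at most $\|\psi\|_1^2\sigma^2\sum_i|P_i|^2\le\|\psi\|_1^2\sigma^2\gamma^d$. For ${\cal P}_n^*$ we have $\gamma\le4\delta_n$. \hfill$\square$

\medskip
Let $P(x)$ be the cell of ${\cal P}_n^*$ containing $x$.

\begin{lem}\label{l6}
Let $d\ge d_0$ and let $(IID)$ hold. If $G_n\subset\Theta$ are nonrandom cubes with $n|G_n|\to\infty$, then
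$$
\frac1{|G_n|}\int_{G_n}\EE\Big|\,n|P(x)|-\frac1{p(x)}\Big|\,dx\to0 .
$$
\end{lem}

{\it Proof}. Constants here may depend on $d$ and $p$. Let $D_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$, and let $N(\cdot)$ count the design points. By the subcubes of a dyadic cube we mean those of the next level, unless another level is named.

If $n|P(x)|>y$, then the rule stops at a cube $D=D_j(x)$ with $n|D|>y$. This cube either has an empty subcube or satisfies $N(D)<n|D|/y$. For $y\ge2/\min p$ and a fixed $j$, these events have probability at most $Ce^{-cn|D|}$. Summing over $j$ gives $\PP(n|P(x)|>y)\le Ce^{-cy}$. So the variables $n|P(x)|$ are uniformly integrable.

Fix $\epsilon\in(0,1/2)$ and a large integer $L$, and put $j_n=\lfloor d^{-1}\log_2n\rfloor$. Let $W$ be a dyadic cube of level $j_n-2L$, and let $x$ be uniform in $W$ and independent of the design. The next three statements are uniform in $W$.

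First, $j_*\to\infty$ in probability, and $\PP(j_*\le j_n-2L)\to1$. For the latter, note that the cubes of level $j_n-2L$ have bounded expected counts. Their number tends to infinity, and their emptiness indicators are negatively correlated. So one of them is empty with probability tending to one.

Second, consider the cubes $D_j(x)$ with $j\le j_n-L$, together with their subcubes. By Chebyshev's inequality, all their counts are within a factor $1\pm\epsilon$ of their means, except with probability $C\epsilon^{-2}2^{-Ld}$.

Third, one of the cubes $D_j(x)$ with $j_n-2L\le j<j_n-L$ is stratifiable, except with probability $C/L+o(1)$. To see this, replace the design in $W$ by a homogeneous Poisson process with the same mean count. This costs $o(1)$ in total variation, since $n|W|$ is bounded and $p$ is uniformly continuous. Let $\chi(D)$ indicate that $D$ contains points and is stratifiable. By Theorem~\ref{t1}, $\EE\chi(D)\ge1/4$ at these levels when $L$ is large.

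Let $D$ have level $j$, and let $D'$ run over its subcubes of level $l>j$. The variables $\chi(D')$ are independent, so Bessel's inequality gives $\sum_{D'}{\rm Cov}(\chi(D),\chi(D'))^2\le1$. Thus the average absolute covariance is at most $2^{-(l-j)d/2}$. Given $x$, the sum of the $L$ indicators $\chi(D_j(x))$ has mean at least $L/4$, and its conditional variance has expectation at most $CL$. Chebyshev's inequality proves the third statement.

On the intersection of these events, the rule stops at a stratifiable cube $D=D_j(x)$ with $j_*\le j<j_n-L$. Then $n|P(x)|=n|D|/N(D)$ differs from $1/p(x)$ by at most $C\epsilon+o_p(1)$. For large $n$, the cube $G_n$ is covered by cubes $W$ of total volume at most $2|G_n|$. Let $n\to\infty$, then $L\to\infty$, then $\epsilon\to0$, and use uniform integrability. \hfill$\square$

\medskip
{\it Proof of Theorem~\ref{t2}}. For small $h$, $\Gamma(t)={\rm diag}(1,\kappa_2,\ldots,\kappa_2)$. If the mesh is $o_p(h)$, then (\ref{weights}) gives $w_i=(1+o_p(1))h^{-d}K(u_i)|P_i|$ uniformly in $i$. Taylor's formula, the identities in (\ref{weights}) and the convergence of Riemann sums give the bias. Also,
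\begin{equation}\label{V}
V_n(t)=(1+o_p(1))\frac{np(t)}{h^d\|K\|_2^2}\sum_iK^2(u_i)|P_i|^2 .
\end{equation}
By the Cauchy--Schwarz inequality and the law of large numbers,
$$
\sum_iK^2(u_i)|P_i|^2\ge\frac{\big(\sum_iK^2(u_i)|P_i|\big)^2}{\sum_iK^2(u_i)}=(1+o_p(1))\frac{h^d\|K\|_2^2}{np(t)} .
$$
This proves (a).

A union bound over a grid gives $\delta_n=O_p((\log n/n)^{1/d})$, so ${\cal P}_n^*$ has mesh $o_p(h)$. Let $z(x)$ be the design point in $P(x)$. Then
$$
\frac n{h^d}\sum_iK^2(u_i)|P_i|^2=\frac1{h^d}\int_\Theta K^2\Big(\frac{z(x)-t}h\Big)\,n|P(x)|\,dx .
$$
With probability tending to one, the integrand vanishes outside the cube of side $4h$ centered at $t$. Apply Lemma~\ref{l6} to this cube. Since $K^2$ is Lipschitz and $\sup_x\|z(x)-x\|=o_p(h)$, the right side converges in probability to $\|K\|_2^2/p(t)$. Now (b) follows from (\ref{V}). \hfill$\square$

\medskip
{\it Proof of Corollary~\ref{c1}}. We have $n^{-1}\sum_i(n|P_i|-1)^2=\int_\Theta n|P(x)|\,dx-1$. Apply Lemma~\ref{l6} with $G_n=\Theta$. \hfill$\square$

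\medskip
{\it Proof of Proposition~\ref{p2}}. Number the points in increasing order and put $\Delta_i=z_i-z_{i-1}$. Since $|P_{i-1}|+|P_i|\ge\Delta_i$, we have
$$
(n|P_{i-1}|-1)^2+(n|P_i|-1)^2\ge\tfrac12(n\Delta_i-2)_+^2 .
$$
So the quantity in question is at least $(4n)^{-1}\sum_{i=2}^n(n\Delta_i-2)_+^2$. Uniform spacings are distributed as independent standard exponential variables divided by their sum. Hence this expression converges in probability to $\frac14\int_2^\infty(x-2)^2e^{-x}dx=e^{-2}/2$. \hfill$\square$

\end{document}
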